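\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\In}{\mathcal{I}_{\mathbf{n}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof}. }
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\textbf{Optimal signal and dimension thresholds for variable selection in multivariate regression with spatially dependent data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

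\noindent\textbf{Abstract.} We study variable selection in a sparse multivariate linear model with $p$ covariates, observed at the $N=n^d$ sites of a grid in $\Z^d$. Ebende Penda, Bouka and Nkiet obtained consistency for fixed $p$ under isotropy, eight moments and a mixing rate $t^{-\theta}$ with $\theta>4d$. We let $p$ grow and determine, up to constants, when selection is possible. For any $\theta>0$, with any moment above the second and without stationarity or isotropy, a linear program recovers coefficients of order $\sqrt{\log p/N}$, as for independent Gaussian data, as long as $\log p\leqslant c\sqrt N$. When $\log p\geqslant C\sqrt N$, every method fails, however large the coefficients. For a slower mixing rate $\varphi$, the optimal squared signal is multiplied by $1+\log\min(p,N)/\log(2/\varphi(n))$. The main tool is a maximal inequality that holds in a range where union bounds fail.

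\section{Introduction}

\noindent The limits of variable selection in linear regression are well understood for independent observations. With $N$ observations, $p$ covariates, Gaussian errors and a bounded number of relevant variables, coefficients of order $\sqrt{\log p/N}$ are necessary for exact recovery \cite{wainwright}. They are also sufficient for thresholded versions of the LASSO and of the Dantzig selector (\cite{candes}, \cite{bickel}, \cite{lounici}). For time series, high-dimensional results are available for Gaussian processes \cite{basu}, under functional dependence (\cite{wu}, \cite{han}), and under geometric $\beta$-mixing with sub-Weibull tails \cite{wong}. For spatial data, \cite{wang} studied penalized least squares, \cite{chu} studied penalized Gaussian likelihood, and \cite{nandy} treated high-dimensional additive models with Gaussian errors. Less is known in high dimension for general mixing fields. The Gaussian approximation of \cite{kurisu} allows a polynomially growing dimension. The Bernstein inequality of \cite{valenzuela} controls $p$ bounded averages under exponential mixing when $\log p=o(N^{1/(d+1)}/\log^d n)$. The work closest to ours is \cite{ebende}. Its Theorem 1 states selection consistency in a multivariate model of fixed dimension, for a stationary isotropic field with eight moments and mixing rate $O(t^{-\theta})$, $\theta>4d$.

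In this paper we keep the model of \cite{ebende} and its notion of mixing, weaken its assumptions, and find the range of dimensions and signals in which selection is possible. Let $b$ be the smallest size of a relevant variable's coefficients, let $\varphi$ be the mixing rate, and put
\begin{equation}\label{gamma}
\Gamma=1+\frac{\log\min(p,N)}{\log(2/\varphi(n))}.
\end{equation}
For bounded sparsity we prove that, up to constants, selection is possible if and only if
\[
Nb^2\gtrsim\Gamma\log p\qquad\textrm{and}\qquad\log p\lesssim\sqrt N .
\]
The factor $\Gamma$ is bounded exactly when $\varphi$ decays at least polynomially. Under the mixing rate of \cite{ebende}, dependence therefore costs only a constant until $\log p$ reaches the order $\sqrt N$, and then it makes selection impossible.

The upper bound cannot come from a tail inequality and a union bound, because weighted sums of the errors may have tails much heavier than Gaussian ones (Remark \ref{union}). We prove instead an extension of Nemirovski's inequality (see \cite{buhlmann}) to dependent vectors. Its loss depends only on the dimension of the space that the vectors span, and it disappears when their correlation is polynomially small in that dimension. A logarithmic loss in the dimension is known for spectral gap inequalities in normed spaces \cite{naor}, and this suggested the form of the result. The proof combines the random splitting of \cite{bradley92} and \cite{bryc} with a telescoping argument in the spirit of \cite{vanhandel}.

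Section \ref{model} describes the model, and Section \ref{procedure} defines the procedure. The assumptions and results are in Section \ref{results}, and the proofs are in Section \ref{proofs}.

\section{Model and characterization of relevant set}\label{model}

\noindent Let $d\geqslant2$, $\In=\{1,\dots,n\}^d$ and $N=n^d$. We observe $Z_\bi=(X_\bi,Y_\bi)\in\R^p\times\R^q$, with $p\geqslant2$, where
\[
Y_\bi=BX_\bi+\eps_\bi,\qquad\bi\in\In,
\]
and $B=(b_{kj})$ is an unknown $q\times p$ matrix. The relevant set $I_1$ consists of the indices of the nonzero columns of $B$. We write $\beta_k\in\R^p$ for the $k$-th row of $B$, $|\cdot|_r$ for the $\ell^r$ norm and $\|\cdot\|_r$ for the norm of $L^r(P)$. Superscripts denote coordinates, and sums over $\bi$ run over $\In$ unless another range is shown. Put
\[
V_1=\frac1N\sum_\bi\E(X_\bi X_\bi^T),\qquad V_{12}=\frac1N\sum_\bi\E(X_\bi Y_\bi^T),\qquad
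\xi_k(\beta)=|V_{12}e_k-V_1\beta|_\infty,
\]
where $e_1,\dots,e_q$ is the canonical basis of $\R^q$. Like the criterion of \cite{ebende}, $\xi_k$ is a residual of the normal equations. If the errors are centered and independent of the covariates, then $\xi_k(\beta_k)=0$.

Suppose that $I_1$ has at most $s$ elements and that $|\beta|_1\leqslant|\beta_k|_1$. Then $u=\beta-\beta_k$ satisfies $\sum_{j\notin I_1}|u_j|\leqslant\sum_{j\in I_1}|u_j|$, and so
\begin{equation}\label{cone}
|u|_1\leqslant2\sqrt s\,|u|_2 .
\end{equation}
Hence, if $u^TV_1u>0$ for all nonzero $u$ satisfying \eqref{cone}, then $\beta_k$ is the unique zero of $\xi_k$ with least $\ell^1$ norm. The set $I_1$ is the union of the supports of these $q$ vectors.

\section{The variable selection procedure}\label{procedure}

\noindent The procedure is a thresholded Dantzig selector (\cite{candes}, \cite{lounici}), with clipping to handle heavy tails (compare \cite{fan}). It has two parameters, a clipping level $M>1$ and a threshold $\tau>0$.

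\subsection{Estimation of the criterion}

\noindent Let $\widetilde X_\bi$ be obtained by projecting each coordinate of $X_\bi$ on $[-M,M]$, and put
\[
\widehat V_1=\frac1N\sum_\bi\widetilde X_\bi X_\bi^T,\qquad
\widehat V_{12}=\frac1N\sum_\bi\widetilde X_\bi Y_\bi^T,\qquad
\widehat\xi_k(\beta)=|\widehat V_{12}e_k-\widehat V_1\beta|_\infty .
\]
Only one factor is clipped, which gives the exact identity
\begin{equation}\label{identity}
\widehat\xi_k(\beta_k)=\frac1N\Big|\sum_\bi\eps_\bi^{(k)}\widetilde X_\bi\Big|_\infty .
\end{equation}

\subsection{Estimation of the relevant set}

\noindent We keep the covariates that are little affected by clipping:
\[
\widehat A=\Big\{j:\ \frac MN\sum_\bi\big|X_\bi^{(j)}-\widetilde X_\bi^{(j)}\big|\leqslant\frac1{\log M}\Big\}.
\]
Let $\widehat\beta_k$ minimize $|\beta|_1$ among the vectors supported in $\widehat A$ such that $\widehat\xi_k(\beta)\leqslant\tau/M$. This is a linear program. We take any measurable solution, and $\widehat\beta_k=0$ if the program is infeasible. The selected set is
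\[
\widehat I_1=\big\{j:\ \max_k|\widehat\beta_{kj}|>\tau\big\}.
\]

\begin{remark}\rm
The procedure of \cite{ebende} inverts empirical covariance matrices, so it is not defined for $p\geqslant N$. Also, its penalty $g(\widehat\tau_{\mathbf n}(i))$ has to be read as $g(i)$. As printed, for $p=2$, it always selects the first variable.
\end{remark}

\section{Consistency results}\label{results}

\subsection{Assumptions}

\noindent The maximal correlation $\rho(U,U')$ is the supremum of $|\mathrm{Corr}(f(U),g(U'))|$ over real square integrable functions. For $t\geqslant1$, let $\rho^*(t)$ be the supremum of $\rho((Z_\bi)_{\bi\in A},(Z_\bi)_{\bi\in A'})$ over sets of sites $A,A'$ at Euclidean distance at least $t$. An empty supremum is zero.

We fix a nonincreasing function $\varphi:[1,\infty)\to(0,1]$ such that, for some integer $m\geqslant2$ and some $a\geqslant1$,
\begin{equation}\label{regular}
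\varphi(m)<1\qquad\textrm{and}\qquad\varphi(t^2)\geqslant\varphi(t)^a\ \textrm{ for all }t\geqslant m .
\end{equation}
Examples are $\min(1,Ct^{-\theta})$ and $\min(1,C(\log et)^{-\theta})$ for any $\theta>0$. Another is the function equal to $1$ on $[1,m)$ and to a constant in $(0,1)$ afterwards, so $\varphi$ need not tend to zero. We also fix $\nu>2$, $K>0$, $\kappa>0$ and an integer $s\geqslant1$.

\begin{assumption}\label{a1}
The family $\{\eps_\bi\}$ is centered and independent of the family $\{X_\bi\}$.
\end{assumption}

\begin{assumption}\label{a2}
$\|X_\bi^{(j)}\|_\nu\leqslant K$ and $\|\eps_\bi^{(k)}\|_\nu\leqslant K$ for all $\bi$, $j$ and $k$.
\end{assumption}

\begin{assumption}\label{a3}
$\rho^*(t)\leqslant\varphi(t)$ for all $t\geqslant1$.
\end{assumption}

\begin{assumption}\label{a4}
The set $I_1$ has at most $s$ elements, and $u^TV_1u\geqslant\kappa|u|_2^2$ for every $u$ satisfying \eqref{cone}.
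\end{assumption}

\begin{remark}\label{bradley}\rm
These assumptions are weaker than those of \cite{ebende}. For fixed $p$, Assumption \ref{a4}, a restricted eigenvalue condition as in \cite{bickel}, follows from the invertibility of $V_1$. The mixing condition of \cite{ebende} bounds the supremum $\alpha^*(t)$ of the $\alpha$-mixing coefficients between finite subsets of $\Z^d$ at distance at least $t$. By a theorem of Bradley \cite{bradley93}, a strictly stationary field with $\alpha^*(t)\to0$ satisfies $\rho^*(t)\leqslant2\pi\alpha^*(t)$.

We recall the reason. Take centered, finitely valued functions of two such sets, with correlation $r\geqslant0$, and sum each over $k$ widely spaced translates. Let the spacing, and then $k$, tend to infinity. By the central limit theorem, the covariance of the indicators that the two sums are positive tends to $(\arcsin r)/(2\pi)$. This number is therefore at most $\alpha^*(t)$.
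\end{remark}

\subsection{Results}

\noindent Let $\mathcal P(n,p,b)$ be the set of models satisfying Assumptions \ref{a1} to \ref{a4} in which $\max_k|b_{kj}|\geqslant b$ for all $j\in I_1$. The minimax risk is
\[
\mathcal R(n,p,b)=\inf_{\widetilde I}\ \sup_{P\in\mathcal P(n,p,b)}P(\widetilde I\neq I_1),
\]
where the infimum is over all selection methods. Positive constants $c,C$ may change from line to line. They may depend on $d,q,s,\kappa,\nu,K,\varphi$, and on $\delta$ where it appears, but never on $n,p,b,M,\tau$. Recall that $\Gamma$ is defined in \eqref{gamma}. The first result controls the noise term \eqref{identity}.

\begin{proposition}\label{noise}
Under Assumptions \ref{a1} to \ref{a3}, let $\delta\in(0,1)$ and $\log p\leqslant N^{1-\delta}$. For deterministic vectors $x_\bi\in[-1,1]^p$ and $k\leqslant q$, put $W=|\sum_\bi\eps_\bi^{(k)}x_\bi|_\infty$. Then
\[
\E W\leqslant C\sqrt{N\Gamma\log p},\qquad\textrm{and}\qquad P(W>z)\leqslant\frac{CN}{z^2}\ \textrm{ for }z\geqslant C\sqrt{N\Gamma\log p}.
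\]
\end{proposition}

\begin{theorem}\label{upper}
There are constants $M_0$ and $C$ such that, if $M\geqslant M_0$, $b>2\tau$ and
\begin{equation}\label{conditions}
CM^3\log p\leqslant\sqrt N,\qquad CM^4\,\Gamma\log p\leqslant N\tau^2,
\end{equation}
then
\[
\sup_{P\in\mathcal P(n,p,b)}P(\widehat I_1\neq I_1)\leqslant\frac{CM^6(1+\tau^{-2})}{N}.
\]
For deterministic covariates, the first condition in \eqref{conditions} can be replaced by $\log p\leqslant N^{1-\delta}$, for any $\delta\in(0,1)$.
\end{theorem}

\noindent In fixed dimension this gives almost sure recovery, with parameters that do not depend on the model.

\begin{corollary}\label{strong}
Take $M=\log n$ and $\tau=N^{-1/5}$. If $b>0$ is fixed and $\log p_n=O(\sqrt N/\log^4n)$, then the probabilities $\sup_{\mathcal P(n,p_n,b)}P(\widehat I_1\neq I_1)$ are summable in $n$. In particular, let $p$ be fixed, and let $\{Z_\bi\}_{\bi\in\Z^d}$ be a strictly stationary field satisfying Assumption \ref{a1}, with a finite moment of order above two, invertible $V_1$ and $\alpha^*(t)\to0$. Then, almost surely, $\widehat I_1=I_1$ for all large $n$.
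\end{corollary}

\noindent The next theorem shows that no method can do without either condition in \eqref{conditions}.

\begin{theorem}\label{lower}
Let $K\geqslant1$ and $\kappa\leqslant1/4$. There are constants $c$, $C$ and $n_0$ such that, for $n\geqslant n_0$,
\[
\mathcal R(n,p,b)\geqslant1-p^{-1/4}
\]
in each of the following cases:
\begin{itemize}
\item[$(i)$] $\log p\geqslant C\sqrt N$, whatever the value of $b>0$;
\item[$(ii)$] $Nb^2\leqslant c\,\Gamma\log p$.
\end{itemize}
If $\varphi(t)=O(t^{-\theta})$ for some $\theta>0$, this remains true when the supremum is restricted to strictly stationary fields for which $V_1$ is the identity and Assumptions 1 to 4 of \cite{ebende} hold.
\end{theorem}

\begin{corollary}\label{threshold}
Let $K\geqslant1$ and $\kappa\leqslant1/4$. There are constants $c$ and $C$ such that, as $n$ and $p$ tend to infinity,
\begin{align*}
\mathcal R(n,p,b)\to0&\quad\textrm{if }\ Nb^2\geqslant C\,\Gamma\log p\ \textrm{ and }\ \log p\leqslant c\sqrt N,\\
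\mathcal R(n,p,b)\to1&\quad\textrm{if }\ Nb^2\leqslant c\,\Gamma\log p\ \textrm{ or }\ \log p\geqslant C\sqrt N.
\end{align*}
\end{corollary}

\noindent Thus the signal threshold over $\mathcal P(n,p,b)$ has the order $\sqrt{\log p/N}$ throughout the range $\log p\leqslant c\sqrt N$ if and only if $\varphi(t)=O(t^{-\theta})$ for some $\theta>0$. Two limits of these results should be noted. We keep $s$ and $q$ fixed and do not optimize the dependence on them. Also, when $\Gamma$ is unbounded, the lower bound $(ii)$ uses deterministic covariates, so we do not claim that this factor is needed for stationary ones.

\section{Proofs}\label{proofs}

\subsection{Preliminary inequalities}

\noindent We use the theorem of Cs\'aki and Fischer (\cite{csaki}; see \cite[Section 5]{bradley05}): if $(U_k,U_k')$ are countably many independent pairs, then
\begin{equation}\label{cf}
\rho\big((U_k)_k,(U_k')_k\big)=\sup_k\rho(U_k,U_k').
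\end{equation}
Call a finite family $(\zeta_u)$ \emph{$r$-split} if $\rho((\zeta_u)_{u\in A},(\zeta_u)_{u\notin A})\leqslant r$ for every set $A$ of indices. By Assumption \ref{a3}, the restriction of $(Z_\bi)$ to each of the $m^d$ congruence classes modulo $m$ is $\varphi(m)$-split.

Given a family $(\zeta_u)$, let $(\sigma_u)$ be independent fair signs, independent of the family, and put
\[
S=\sum_u\zeta_u,\qquad T=\sum_u\sigma_u\zeta_u .
\]
For fixed signs, $S+T$ and $S-T$ depend on complementary parts of the family. We write $\E_\sigma$ for expectation over the signs alone. Finally, if $|\mathrm{Corr}(f,g)|\leqslant r$, then
\begin{equation}\label{gap}
(1-r)(\Var f+\Var g)\leqslant\Var(f-g)\leqslant\E(f-g)^2 .
\end{equation}
The first part of the next lemma is in \cite{bradley92}. The second uses the recursion of \cite{aida}.

\begin{lemma}\label{basic}
Under Assumption \ref{a3}, let $\zeta_\bi$ be a centered real function of $Z_\bi$ for each $\bi\in\In$. Then $\E S^2\leqslant C\sum_\bi\E\zeta_\bi^2$. If all $|\zeta_\bi|\leqslant1$, then $P(|S|>z)\leqslant C\exp(-cz/\sqrt N)$ for all $z>0$.
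\end{lemma}

\pf It suffices to treat one congruence class, which is $r$-split with $r=\varphi(m)$. For fixed signs, \eqref{gap} applied to $(S\pm T)/2$ gives $\E S^2\leqslant2\E T^2/(1-r)$. Averaging over the signs proves the first claim.

Put $\Psi(\lambda)=\E e^{\lambda S}$, $f=e^{\lambda(S+T)/2}$ and $g=e^{\lambda(S-T)/2}$. For fixed signs,
\[
\Psi(\lambda)=\E(fg)\leqslant\frac{1-r}2\big((\E f)^2+(\E g)^2\big)+\frac r2\big(\E f^2+\E g^2\big).
\]
Write $(\E f)^2$ and $(\E g)^2$ as expectations over two independent copies of the family. Averaging over the signs and using $\cosh x\leqslant e^{x^2/2}$, we get
\[
\Psi(\lambda)\leqslant e^{\lambda^2N/2}\big((1-r)\Psi(\lambda/2)^2+r\Psi(\lambda)\big).
\]
If $y=\lambda^2N/(2(1-r))\leqslant1/2$, this yields $(1-y)\Psi(\lambda)\leqslant\Psi(\lambda/2)^2$, and so $\log\Psi(\lambda)\leqslant2y+2\log\Psi(\lambda/2)$. Since $2^k\log\Psi(2^{-k}\lambda)\to\lambda\E S=0$, iteration gives $\log\Psi(\lambda)\leqslant4y\leqslant2$. Markov's inequality with $\lambda=\pm\sqrt{(1-r)/N}$ ends the proof.\fin

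\subsection{A maximal inequality}

\begin{theorem}\label{maximal}
Let $0<r<1$. Let $(\zeta_u)$ be an $r$-split family of centered square integrable vectors of $\R^p$, all taking values in a fixed subspace of dimension at most $D$, where $D\geqslant1$. If $v\geqslant\E\max_j\sum_u(\zeta_u^{(j)})^2$, then
\[
\E\Big|\sum_u\zeta_u\Big|_\infty\leqslant16\sqrt{\frac{v\log(2p)}{1-r}\Big(1+\frac{\log D}{\log(2/r)}\Big)} .
\]
\end{theorem}

\pf \emph{Step 1: reductions.} We may assume that $v>0$ and that the subspace has dimension exactly $D$. Subtract an independent copy of the family. By \eqref{cf} the new family is $r$-split, by Jensen's inequality the left side does not decrease, and $v$ can be replaced by $4v$. So it suffices to prove the bound with $8$ in place of $16$ when $(\zeta_u)$ and $(-\zeta_u)$ have the same joint law.

Among the $p$ coordinate forms on the subspace, choose $D$ whose determinant in a fixed basis has the largest modulus. Use them to identify the subspace with $\R^D$, and write $|\cdot|$ for the Euclidean norm of $\R^D$. By Cramer's rule, the $j$-th coordinate form becomes $\langle c_j,\cdot\rangle$ with $c_j\in[-1,1]^D$. We have to bound $\E\max_j|\langle c_j,S\rangle|$. With $Q=\max_j\sum_u\langle c_j,\zeta_u\rangle^2$, we have $\E Q\leqslant v$ and $\E|T|^2=\sum_u\E|\zeta_u|^2\leqslant Dv$.

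\medskip

\noindent\emph{Step 2: splitting.} Put $U=S+T$ and $U'=S-T$. The pairs $(S,U)$ and $(S,U')$ have the same law. Let $f,g:\R^D\to\R^D$ be odd Lipschitz maps. Given the signs, $f(U)$ and $g(U')$ are centered and have maximal correlation at most $r$. Summing over coordinates and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{corr}
\E\langle f(U),g(U')\rangle\leqslant r\big(\E|f(U)|^2\ \E|g(U)|^2\big)^{1/2}.
\end{equation}
Hence $2(1-r)\E|f(U)|^2\leqslant\E|f(U)-f(U')|^2\leqslant4\E|f(U)-f(S)|^2$, that is,
\begin{equation}\label{poincare}
\E|f(U)|^2\leqslant\frac2{1-r}\,\E|f(S+T)-f(S)|^2 .
\end{equation}
In particular, $\E|U|^2\leqslant2Dv/(1-r)$.

\medskip

\noindent\emph{Step 3: smoothing.} Fix $\lambda>0$, and put
\[
w=\frac{2\lambda v}{1-r},\qquad t_l=\frac wD\Big(\frac2r\Big)^{2l}\quad(l\geqslant0).
\]
Define
\[
F_0(y)=\frac1\lambda\log\sum_{j=1}^p2\cosh(\lambda\langle c_j,y\rangle),\qquad
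F_l(y)=\min_{z\in\R^D}\Big\{F_{l-1}(z)+\frac{|y-z|^2}{2t_l}\Big\}\quad(l\geqslant1).
\]
Then $F_0(y)\geqslant\max_j|\langle c_j,y\rangle|$, $F_0(0)=\log(2p)/\lambda$ and $|\nabla F_0|^2\leqslant D$. We use the standard properties of Moreau envelopes (\cite{moreau}, \cite[Theorem 2.1.5]{nesterov}). Each $F_l$ is even, convex and differentiable, so $G_l=\nabla F_l$ is odd. For $l\geqslant1$ the minimum is attained at $z=y-t_lG_l(y)$, the map $G_l$ is $1/t_l$-Lipschitz, and
\begin{equation}\label{coco}
F_l(y+h)\geqslant F_l(y)+\langle G_l(y),h\rangle+\frac{t_l}2|G_l(y+h)-G_l(y)|^2 .
\end{equation}
We claim that, for all $l\geqslant0$, $y\in\R^D$ and $x\in\R$,
\begin{equation}\label{smooth}
F_l(y)\leqslant\E_\sigma F_l(y+xT)\leqslant F_l(y)+\lambda x^2Q/2 .
\end{equation}
The left inequality is Jensen's. For $l=0$, the right one follows from the concavity of the logarithm and from $\E_\sigma e^{\pm\lambda x\langle c_j,T\rangle}\leqslant e^{\lambda^2x^2Q/2}$. It passes from $l-1$ to $l$ because $F_l(y+xT)\leqslant F_{l-1}(z+xT)+|y-z|^2/(2t_l)$, where $z$ is the minimizer associated with $y$.

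Take $y=S$ and $h=T$ in \eqref{coco}. Since $\E_\sigma T=0$, \eqref{smooth} gives $\E|G_l(S+T)-G_l(S)|^2\leqslant\lambda v/t_l$. By \eqref{poincare},
\begin{equation}\label{gradient}
\E|G_l(U)|^2\leqslant w/t_l
\end{equation}
for $l\geqslant1$. This also holds for $l=0$, because $w/t_0=D$.

\medskip

\noindent\emph{Step 4: telescoping.} For $l\geqslant1$, the definition of $F_l$ and the convexity of $F_{l-1}$ give
\begin{align*}
F_l(U')&\geqslant F_{l-1}\big(U'-t_lG_l(U')\big)\\
&\geqslant F_{l-1}(U)-2\langle G_{l-1}(U),T\rangle-t_l\langle G_{l-1}(U),G_l(U')\rangle .
\end{align*}
By convexity and \eqref{smooth},
\[
\E\langle G_{l-1}(U),T\rangle\leqslant\E F_{l-1}(S+2T)-\E F_{l-1}(S+T)\leqslant2\lambda v\leqslant w .
\]
By \eqref{corr} and \eqref{gradient},
\[
t_l\,\E\langle G_{l-1}(U),G_l(U')\rangle\leqslant rw\sqrt{t_l/t_{l-1}}=2w .
\]
Since $U$ and $U'$ have the same law, $\E F_{l-1}(U)\leqslant\E F_l(U)+4w$.

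Let $J=1+\lfloor\log D/\log(2/r)\rfloor$, so that $t_J\geqslant wD$. Choosing $z=0$ in each minimum gives
\[
\E F_J(U)\leqslant F_0(0)+\frac{\E|U|^2}{2t_J}\leqslant\frac{\log(2p)}\lambda+\frac1{2\lambda}\leqslant\frac{2\log(2p)}\lambda .
\]
Therefore
\[
\E\max_j|\langle c_j,S\rangle|\leqslant\E F_0(S)\leqslant\E F_0(U)\leqslant\frac{2\log(2p)}\lambda+\frac{8J\lambda v}{1-r}.
\]
The minimum over $\lambda$ is $8\sqrt{Jv\log(2p)/(1-r)}$, as required.\fin

\subsection{Proof of Proposition \ref{noise}}

\noindent We drop the superscript $k$. For the bound on $\E W$ we may assume that $n$ is large, because $\E W\leqslant KN$. Put $H=N^{\delta/8}$ and write $\eps_\bi=\eps_\bi'+\eps_\bi''$, where $\eps_\bi'$ is $\eps_\bi\mathbf 1_{\{|\eps_\bi|\leqslant H\}}$ minus its mean. Then $|\eps'_\bi|\leqslant2H$, $\E(\eps_\bi')^2\leqslant K^2$ and $\E(\eps_\bi'')^2\leqslant K^\nu H^{2-\nu}$.

Apply Theorem \ref{maximal} to the vectors $\eps_\bi''x_\bi$ in each congruence class, with $r=\varphi(m)$, $D=N$ and $v=K^\nu NH^{2-\nu}$. Since $\nu>2$,
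\[
\E\Big|\sum_\bi\eps_\bi''x_\bi\Big|_\infty\leqslant C\sqrt{NH^{2-\nu}\log N\log p}\leqslant C\sqrt{N\log p}.
\]

For the bounded part, let $t=\lfloor n^{\delta/8}\rfloor\geqslant m$. Cut $\In$ into blocks along a grid of cubes of side $t$. Sort the blocks into $2^d$ groups according to the parities of their positions, so that distinct blocks of a group are at distance at least $t$. Fix a group, and put $\zeta_u=\sum_{\bi\in u}\eps_\bi'x_\bi$ for each block $u$ in it. This family is $\varphi(t)$-split. It lies in the span of the $x_\bi$, whose dimension is at most $\min(p,N)$, and $|\zeta_u|_\infty\leqslant R:=2N^{\delta/4}$. We claim that
\begin{equation}\label{vbound}
v:=\E\max_j\sum_u(\zeta_u^{(j)})^2\leqslant CN .
\end{equation}

By Lemma \ref{basic}, $\sum_u\E(\zeta_u^{(j)})^2\leqslant CN$ for each $j$. Let $\bar\zeta_u\in\R^p$ have coordinates $(\zeta_u^{(j)})^2-\E(\zeta_u^{(j)})^2$. This family is centered and $\varphi(m)$-split. It lies in the span of the $N^2$ vectors $(x_\bi^{(j)}x_{\bi'}^{(j)})_{j\leqslant p}$. Moreover,
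\[
(\bar\zeta_u^{(j)})^2\leqslant R^2\big((\zeta_u^{(j)})^2+\E(\zeta_u^{(j)})^2\big),\qquad\textrm{so}\qquad\E\max_j\sum_u(\bar\zeta_u^{(j)})^2\leqslant2R^2v .
\]
Theorem \ref{maximal} for $(\bar\zeta_u)$ gives $v\leqslant CN+CR\sqrt{v\log p\log N}$. Hence $v\leqslant C(N+R^2\log p\log N)$. Since $R^2\log p\leqslant4N^{1-\delta/2}$, this proves \eqref{vbound}.

Theorem \ref{maximal} for $(\zeta_u)$ now gives
\[
\E\Big|\sum_u\zeta_u\Big|_\infty\leqslant C\sqrt{N\log p\,\Big(1+\frac{\log\min(p,N)}{\log(2/\varphi(t))}\Big)} .
\]
A bounded number of applications of \eqref{regular} shows that $\log(2/\varphi(n))\leqslant C\log(2/\varphi(t))$. Summing over the groups, we get $\E W\leqslant\mu:=C\sqrt{N\Gamma\log p}$.

For the tail, put $W_A=|\sum_{\bi\in A}\eps_\bi x_\bi|_\infty$ for $A\subset\In$. Setting $x_\bi=0$ outside $A$ shows that $\E W_A\leqslant\mu$ for every fixed $A$. Split a congruence class into two parts $A$ and $A'$ by independent fair signs. Given the errors, $W_A$ and $W_{A'}$ have the same law, and changing the sign at $\bi$ changes each by at most $|\eps_\bi|$. By the Efron--Stein inequality, their conditional variances are at most $\frac14\sum_\bi\eps_\bi^2$. Hence $\E(W_A-W_{A'})^2\leqslant K^2N$, and the same bound holds for some fixed split. For that split, \eqref{gap} gives $\Var W_A+\Var W_{A'}\leqslant CN$.

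So $W$ is bounded by a sum of $2m^d$ variables, each with mean at most $\mu$ and variance at most $CN$. Chebyshev's inequality gives $P(W>z)\leqslant CN/z^2$ for $z\geqslant4m^d\mu$.\fin

\subsection{Proof of Theorem \ref{upper} and Corollary \ref{strong}}

\noindent Put $\gamma=1/\log M$. Choose $M_0\geqslant e$ such that, for all $M\geqslant M_0$,
\[
2K^\nu M^{2-\nu}\leqslant\gamma,\qquad24s\gamma\leqslant\kappa,\qquad8\sqrt s\leqslant\kappa M .
\]
Let $\widetilde V=N^{-1}\sum_\bi\widetilde X_\bi\widetilde X_\bi^T$, and consider the events
\[
E_1=\{I_1\subset\widehat A\},\quad
E_2=\Big\{\max_{j,l}|\widetilde V_{jl}-\E\widetilde V_{jl}|\leqslant\gamma\Big\},\quad
E_3=\Big\{\max_k\widehat\xi_k(\beta_k)\leqslant\frac\tau M\Big\}.
\]

The statistic defining $\widehat A$ has mean at most $K^\nu M^{2-\nu}\leqslant\gamma/2$. By Lemma \ref{basic}, its variance is at most $CM^2/N$. Thus $P(E_1^c)\leqslant CM^4/N$.

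The second part of Lemma \ref{basic} gives $P(E_2^c)\leqslant Cp^2\exp(-c\sqrt N/M^3)$. Under the first condition in \eqref{conditions}, with its constant large enough, this is at most $C\exp(-c\sqrt N/(2M^3))\leqslant CM^6/N$. For deterministic covariates, $E_2$ always holds.

For $E_3$, condition on the covariates, which does not change the law of the errors. Use \eqref{identity}, and apply Proposition \ref{noise} with $x_\bi=\widetilde X_\bi/M$ and $z=N\tau/M^2$. Under \eqref{conditions} we may take $\delta=1/2$. This gives $P(E_3^c)\leqslant CM^4/(N\tau^2)$.

It remains to show that $\widehat I_1=I_1$ on $E_1\cap E_2\cap E_3$. With $x=\max(|X_\bi^{(j)}|,|X_\bi^{(l)}|)$, we have
\[
\E\big|X_\bi^{(j)}X_\bi^{(l)}-\widetilde X_\bi^{(j)}\widetilde X_\bi^{(l)}\big|\leqslant\E(x^2\mathbf 1_{\{x>M\}})\leqslant2K^\nu M^{2-\nu}\leqslant\gamma .
\]
For $l\in\widehat A$, the definition of $\widehat A$ gives $|(\widehat V_1-\widetilde V)_{jl}|\leqslant\gamma$. Together with $E_2$, this yields $|(\widehat V_1-V_1)_{jl}|\leqslant3\gamma$ for all $j$ and all $l\in\widehat A$.

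On $E_1\cap E_3$ the vector $\beta_k$ is feasible. So $u=\widehat\beta_k-\beta_k$ is supported in $\widehat A$, satisfies \eqref{cone}, and has $|\widehat V_1u|_\infty\leqslant2\tau/M$. Hence
\[
\kappa|u|_2^2\leqslant u^TV_1u\leqslant\frac{2\tau}M|u|_1+3\gamma|u|_1^2\leqslant\frac{4\sqrt s\,\tau}M|u|_2+\frac\kappa2|u|_2^2 .
\]
Thus $|u|_\infty\leqslant|u|_2\leqslant8\sqrt s\,\tau/(\kappa M)\leqslant\tau$. Since $b>2\tau$, we get $\widehat I_1=I_1$. This proves Theorem \ref{upper}.

In Corollary \ref{strong}, the conditions of the theorem hold for large $n$, because $\Gamma\leqslant C\log n$. The error probability is then $O(n^{-3d/5}\log^6n)$, which is summable for $d\geqslant2$. The last assertion follows from Remark \ref{bradley} and the Borel--Cantelli lemma.\fin

\subsection{Technical lemmas}

\noindent We construct a mixing sign field that is constant on the whole grid with probability at least $e^{-C\sqrt N}$.

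\begin{lemma}\label{mask}
For every set $\Lambda$ with $k\geqslant1$ elements and every integer $\ell\geqslant1$, there is a random subset $\omega$ of $\Lambda$ such that:
\begin{itemize}
\item[$(a)$] $P(\omega\neq\emptyset)\leqslant2^{-\ell}$ and $P(\omega=\Lambda)\geqslant8^{-9\ell\sqrt k}$;
\item[$(b)$] if $A,A'\subset\Lambda$ are disjoint, and $f=f(\omega\cap A)$ and $g=g(\omega\cap A')$ vanish at the empty set, then $|\E(fg)|\leqslant2^{-\ell}\|f\|_2\|g\|_2$.
\end{itemize}
\end{lemma}

\pf Let first $\ell=1$. Put $J=\lceil8\sqrt k\rceil$, $x=\pi/(2J)$ and $\theta_h=\sin^2(hx)$ for $0\leqslant h\leqslant J$. Under $P_h$, let each element belong to $\omega$ independently with probability $\theta_h$. Give $\omega$ the law $\sum_hw_hP_h$, where $w_h=8^{-h}$ for $h\geqslant1$ and $w_0$ is the remaining mass. Since $\theta_0=0$ and $\theta_J=1$, property $(a)$ holds.

For $1\leqslant h<J$ we have $\sin x\leqslant\sin2hx$, hence $|\sin(2h+1)x|\leqslant2\sin2hx$ and
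\[
\frac{(\theta_{h+1}-\theta_h)^2}{\theta_h(1-\theta_h)}=\frac{4\sin^2((2h+1)x)\sin^2x}{\sin^2(2hx)}\leqslant16x^2 .
\]
So $dP_{h+1}/dP_h$ has second moment at most $e^{16kx^2}\leqslant2$ under $P_h$. Writing $P_hf$ for the mean of $f$ under $P_h$, we get $(P_{h+1}f)^2\leqslant2P_hf^2$. Since $f$ vanishes at the empty set, $P_0f=0$ and $(P_1f)^2\leqslant k\theta_1P_1f^2\leqslant\frac14P_1f^2$. Therefore
\[
\sum_hw_h(P_hf)^2\leqslant\frac14w_1P_1f^2+\frac14\sum_{h=1}^{J-1}w_hP_hf^2\leqslant\frac12\E f^2,
\]
and likewise for $g$. As $\E(fg)=\sum_hw_h(P_hf)(P_hg)$, property $(b)$ follows from the Cauchy--Schwarz inequality.

For general $\ell$, intersect $\ell$ independent copies. Then $(a)$ is clear. The function $f$ vanishes whenever one of the copies misses $A$. So it belongs to the $\ell$-th tensor power of the Hilbert space of functions considered above, and similarly for $g$. The $\ell$-th tensor power of a bilinear form of norm at most $1/2$ has norm at most $2^{-\ell}$, which is $(b)$.\fin

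\begin{lemma}\label{field}
There is a strictly stationary field $\{\eta_\bi\}_{\bi\in\Z^d}$ of pairwise independent fair signs such that $\rho^*(t)\leqslant\varphi(t)$ for all $t\geqslant1$ and
\[
\pi_n:=P(\eta_\bi=1\textrm{ for all }\bi\in\In)\geqslant e^{-C\sqrt N}\qquad(n\geqslant2).
\]
\end{lemma}

\pf For $l\geqslant0$, put $\ell_l=(d+1)(l+1)+\lceil\log_2(1/\varphi(\sqrt d\,2^{l+1}))\rceil$. By \eqref{regular}, $\ell_l$ grows at most polynomially in $l$.

Fix $L\geqslant0$ and let $\Lambda_L=\{1,\dots,2^L\}^d$. Independently for $l=0,\dots,L$, let $\omega_l$ be given by Lemma \ref{mask}, with parameter $\ell_l$, on the set of the $2^{(L-l)d}$ dyadic subcubes of side $2^l$. Let $\Omega_L$ be the set of sites that lie in a cube of $\omega_l$ for every $l$. Since $\sum_l\ell_l2^{-ld/2}<\infty$,
\begin{equation}\label{omega}
P(\Omega_L\neq\emptyset)\leqslant2^{-(d+1)(L+1)},\qquad P(\Omega_L=\Lambda_L)\geqslant\exp(-C2^{Ld/2}).
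\end{equation}
Identify $\Lambda_L$ with $\mathbb F_2^{Ld}$, and let $\chi_\bi=(-1)^{h(\bi)}$, where $h$ is an independent, uniformly random affine form. These signs are fair and pairwise independent, and they all equal $1$ with probability $2^{-Ld-1}$. Define the field $\psi^L$ to be $\chi$ on $\Omega_L$ and $0$ on the rest of $\Z^d$.

We check that $\psi^L$ satisfies $\rho^*\leqslant\varphi$. Let $A$ and $A'$ be at distance at least $t\geqslant1$, and let $l\geqslant0$ be the least integer with $t\leqslant\sqrt d\,2^{l+1}$. No cube of side $2^l$ meets both sets. If $L<l$, then $\psi^L$ vanishes on one of them, and there is nothing to prove. Otherwise, let $f$ and $g$ be functions of its restrictions to $A$ and $A'$. After subtracting constants, we may assume that they vanish at the zero configuration. Conditioning on everything except $\omega_l$ and using Lemma \ref{mask}$(b)$, we get $|\E(fg)|\leqslant2^{-\ell_l}\|f\|_2\|g\|_2$. By Lemma \ref{mask}$(a)$, $(\E f)^2\leqslant2^{-\ell_l}\E f^2$, and likewise for $g$. Hence
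\[
|\mathrm{Corr}(f,g)|\leqslant4\cdot2^{-\ell_l}\leqslant\varphi(\sqrt d\,2^{l+1})\leqslant\varphi(t).
\]

For each $L\geqslant0$ and $\mathbf x\in\Z^d$, take an independent copy of $\psi^L$, translated by $\mathbf x$. By \eqref{omega}, almost surely only finitely many copies are nonzero at a given site $\bi$. Let $\eta_\bi$ be the value of the one with the largest $L$, ties being broken by the lexicographic order of $\mathbf x$. If there is none, let $\eta_\bi$ be an independent fair sign. This field is strictly stationary, and $\rho^*\leqslant\varphi$ by \eqref{cf}. Given the supports of all the copies, its values at two distinct sites are independent fair signs. So the same is true unconditionally.

Finally, choose $L\geqslant1$ with $2^{L-1}<n\leqslant2^L$. The copy $(L,\mathbf 0)$ equals $1$ on $\In$ with probability at least $2^{-Ld-1}\exp(-C2^{Ld/2})$. For each $L'\geqslant L$, at most $2^{(L'+1)d}$ translates of $\Lambda_{L'}$ meet $\In$. So all other copies with $L'\geqslant L$ vanish on $\In$ with probability at least $1-\sum_{L'\geqslant L}2^{-L'-1}\geqslant1/2$. These two events are independent, which gives the bound on $\pi_n$.\fin

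\subsection{Proof of Theorem \ref{lower} and Corollary \ref{threshold}}

\noindent We take all $q$ responses equal, and so treat $Y_\bi$ as real. In each case we construct models $P_1,\dots,P_p$ in $\mathcal P(n,p,b)$ with $I_1=\{j\}$ under $P_j$. It suffices to show that, for every method $\widetilde I$,
\[
\overline P:=\frac1p\sum_{j=1}^pP_j(\widetilde I=\{j\})\leqslant p^{-1/4}.
\]

\noindent Proof of $(i)$: Under $P_j$, let $X^{(j)}$ and $\eps$ be independent fields of i.i.d.\ fair signs, and let $Y=bX^{(j)}+\eps$. For $k\neq j$, let $X_\bi^{(k)}=X_\bi^{(j)}\eta_\bi^{(k)}$, where the $\eta^{(k)}$ are further independent fields with the law given by Lemma \ref{field}. Each $X_\bi$ is uniform on $\{-1,1\}^p$, so $V_1$ is the identity. Assumption \ref{a3} follows from \eqref{cf}. The field $Z$ is bounded and strictly stationary, $\alpha^*\leqslant\rho^*$, and $Z_\bi$ and $Z_{\bi'}$ are independent for $\bi\neq\bi'$. So the assumptions of \cite{ebende} hold when $\varphi$ tends to zero, with all spatial correlation functions vanishing away from the origin.

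Let $\mu$ be the law of $\eta$ on $\In$. Under $P_j$, the probability of a sample with columns $x^{(1)},\dots,x^{(p)},y$ is
\[
L_j=2^{-N}P(\eps=y-bx^{(j)})\prod_{k\neq j}\mu(x^{(k)}x^{(j)}),
\]
where columns are multiplied site by site. Thus $L_j=L_{j'}$ whenever $x^{(j)}=x^{(j')}$. If $n_j$ is the number of covariate columns equal to $x^{(j)}$, it follows that $\max_jL_j\leqslant\sum_jL_j/n_j$. Under $P_j$, the variable $n_j-1$ is binomial with parameters $p-1$ and $\pi_n$. Summing over all samples, we obtain
\[
\overline P\leqslant\frac1p\sum_j\E_j\frac1{n_j}=\frac{1-(1-\pi_n)^p}{p\pi_n}\leqslant\frac{e^{C\sqrt N}}p .
\]
This is at most $p^{-1/2}$ if $\log p\geqslant2C\sqrt N$.

\bigskip

\noindent Proof of $(ii)$ when $\Gamma$ is bounded: Let the covariates be i.i.d.\ fair signs, and let the errors be i.i.d.\ $N(0,\sigma_0^2)$, with $\sigma_0$ chosen so that $\|\eps_\bi\|_\nu=1$. Let $Y=bX^{(j)}+\eps$ under $P_j$, and $Y=\eps$ under $P_0$. The density $L_j=dP_j/dP_0$ satisfies $\E_0L_j^2=\exp(Nb^2/\sigma_0^2)$. Hence
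\[
\overline P\leqslant\frac1p\,\E_0\max_jL_j\leqslant p^{-1/2}\exp\Big(\frac{Nb^2}{2\sigma_0^2}\Big)\leqslant p^{-1/4}
\]
if $Nb^2\leqslant\frac12\sigma_0^2\log p$. This settles the case $\Gamma\leqslant\Gamma_0$, for any constant $\Gamma_0$. When $\varphi(t)=O(t^{-\theta})$, $\Gamma$ is bounded, so it also proves the last assertion of the theorem.

\bigskip

\noindent Proof of $(ii)$ when $\Gamma>\Gamma_0$: By $(i)$, we may assume that $\log p\leqslant C\sqrt N$.

\emph{The errors.} Put $r=\varphi(\sqrt d\,n)$ and $\ell=\log(2/r)$. By \eqref{regular}, $\ell\leqslant C\log(2/\varphi(n))$ for large $n$. Let $J$ be an integer-valued variable with $P(J=h)=w_h$ proportional to $e^{-3\ell|h|}$, so that $w_0\geqslant1/2$. Let $\Theta=\sqrt\ell\,J+G$, where $G$ is an independent standard normal variable.

We show that $\rho(J,\Theta)\leqslant r$. Let $f(\Theta)$ be centered, and let $Q_h=N(h\sqrt\ell,1)$. For $h\neq0$, let $h'$ be the neighbour of $h$ closer to $0$. The Cauchy--Schwarz inequality gives $(Q_hf)^2\leqslant e^\ell Q_{h'}f^2$, and hence
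\[
\Sigma:=\sum_{h\neq0}w_h(Q_hf)^2\leqslant2e^{-2\ell}\,\E f^2 .
\]
Centering gives $(w_0Q_0f)^2=(\sum_{h\neq0}w_hQ_hf)^2\leqslant(1-w_0)\Sigma$. Thus $\Var\E(f\mid J)\leqslant\Sigma/w_0\leqslant r^2\E f^2$, which proves the claim.

For an orthonormal basis $(\phi_l)_{l\leqslant N}$ of $\R^{\In}$, put $\eps=\sum_l\Theta_l\phi_l$, where the $(J_l,\Theta_l)$ are independent copies of $(J,\Theta)$. By \eqref{cf}, $\rho(\mathbf J,\eps)\leqslant r$, where $\mathbf J=(J_l)$. Given $\mathbf J$, the $\eps_\bi$ are independent. So, for functions $f$ and $g$ of the errors on disjoint sets of sites,
\[
|\Cov(f,g)|=\big|\Cov\big(\E(f\mid\mathbf J),\E(g\mid\mathbf J)\big)\big|\leqslant r^2\sqrt{\Var f\,\Var g}.
\]
All distances in $\In$ are below $\sqrt d\,n$, so the errors satisfy $\rho^*\leqslant\varphi$. Next, $\E|\sqrt\ell J|^\nu\leqslant C\ell^{\nu/2}e^{-3\ell}\leqslant C$. The $\Theta_l$ are symmetric and $\sum_l\phi_l(\bi)^2=1$. The Khintchine and Minkowski inequalities therefore give $\|\eps_\bi\|_\nu\leqslant C_\nu$.

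\emph{The covariates.} Put $\gamma=1/(8s)$ and $k=\lceil6\log p/(\gamma\log N)\rceil$. Let $D$ be the power of two with $N/(2k)<D\leqslant N/k$. For large $n$, we have $D\geqslant N^{1/3}$ and $D^{\gamma/2}\geqslant2$. At most $2^kD^{(1-\gamma)k}$ words of $\{1,\dots,D\}^k$ agree with a given word in $\gamma k$ or more positions. The greedy Gilbert--Varshamov construction thus yields at least $(D^\gamma/2)^k\geqslant D^{\gamma k/2}\geqslant p$ words, any two of which agree in fewer than $\gamma k$ positions. Keep $p$ of them.

Choose $k$ disjoint groups of $D$ sites and a Hadamard matrix of order $D$. On the $u$-th group, let the deterministic column $X^{(j)}$ be the row of this matrix indexed by the $u$-th letter of the $j$-th word. Let it be $0$ outside the groups. For every $z$ with $|z|_1\leqslant2\sqrt s\,|z|_2$,
\[
z^TV_1z\geqslant\frac{kD}N\big(|z|_2^2-\gamma|z|_1^2\big)\geqslant\frac14|z|_2^2,
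\]
so Assumption \ref{a4} holds. Take for $(\phi_l)$ a basis containing the normalized Hadamard rows of all the groups. Then each $X^{(j)}$ is $\sqrt D$ times a sum of $k$ distinct basis vectors.

\emph{The signal.} Put $h_0=\lfloor\log p/(6k\ell)\rfloor$ and $b'=h_0\sqrt{\ell/D}$. Let $Y=b'X^{(j)}+\eps$ under $P_j$, and $Y=\eps$ under $P_0$. Passing from $P_0$ to $P_j$ adds $h_0$ to $k$ of the variables $J_l$. Since $w_{h-h_0}\leqslant e^{3\ell h_0}w_h$, we have $P_j\leqslant e^{3\ell kh_0}P_0\leqslant\sqrt p\,P_0$ as measures. Hence $\overline P\leqslant p^{-1/2}$.

The definition of $k$ gives $(\log p)/k\geqslant c\log\min(p,N)$, so $\log p/(k\ell)\geqslant c(\Gamma-1)$. If $\Gamma_0$ is large enough, then $h_0\geqslant1$ and
\[
N(b')^2\geqslant k\ell h_0^2\geqslant\frac{\log^2p}{144\,k\ell}\geqslant c\,\Gamma\log p .
\]
Dividing $Y$, $\eps$ and $b'$ by $C_\nu$ gives Assumption \ref{a2}. The resulting models belong to $\mathcal P(n,p,b)$ for every $b\leqslant b'/C_\nu$. This proves Theorem \ref{lower}.

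Corollary \ref{threshold} follows from Theorem \ref{lower}, and from Theorem \ref{upper} with $M=M_0$ and $\tau=b/3$.\fin

\begin{remark}\label{union}\rm
Take $\varphi(t)=\min(1,Ct^{-\theta})$, and build the errors above from a basis containing the constant unit vector. Then $\ell$ is of order $\log n$, and for $z>0$,
\[
P\Big(\sum_\bi\eps_\bi\geqslant z\sqrt N\Big)\geqslant P\big(J=\lceil z/\sqrt\ell\rceil,\ G\geqslant0\big)\geqslant\tfrac14\exp\big(-3z\sqrt\ell-3\ell\big).
\]
For $z$ of order $\sqrt{\log p}$, this is much larger than $1/p$ as soon as $\log p/\log n\to\infty$. So no uniform tail bound for a single weighted sum yields Proposition \ref{noise} through a union bound.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{aida} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1 (1994).
\bibitem{basu} S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43 (2015).
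\bibitem{bickel} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37 (2009).
\bibitem{bradley92} R. C. Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. \emph{J. Theoret. Probab.} 5 (1992).
\bibitem{bradley93} R. C. Bradley. Equivalent mixing conditions for random fields. \emph{Ann. Probab.} 21 (1993).
\bibitem{bradley05} R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2 (2005).
\bibitem{bryc} W. Bryc and W. Smole\'nski. Moment conditions for almost sure convergence of weakly correlated random variables. \emph{Proc. Amer. Math. Soc.} 119 (1993).
\bibitem{buhlmann} P. B\"uhlmann and S. van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.
\bibitem{candes} E. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35 (2007).
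\bibitem{chu} T. Chu, J. Zhu and H. Wang. Penalized maximum likelihood estimation and variable selection in geostatistics. \emph{Ann. Statist.} 39 (2011).
\bibitem{csaki} P. Cs\'aki and J. Fischer. On the general notion of maximal correlation. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 8 (1963).
\bibitem{ebende} J. R. Ebende Penda, S. Bouka and G. M. Nkiet. Variable selection in multivariate regression model for spatially dependent data. arXiv preprint, May 2023.
\bibitem{fan} J. Fan, W. Wang and Z. Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} 49 (2021).
\bibitem{han} Y. Han and R. S. Tsay. High-dimensional linear regression for dependent data with applications to nowcasting. arXiv:1706.07899.
\bibitem{kurisu} D. Kurisu, K. Kato and X. Shao. Gaussian approximation and spatially dependent wild bootstrap for high-dimensional spatial data. arXiv:2103.10720.
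\bibitem{lounici} K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electron. J. Stat.} 2 (2008).
\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93 (1965).
\bibitem{nandy} S. Nandy, C. Y. Lim and T. Maiti. Additive model building for spatial regression. \emph{J. R. Stat. Soc. B} 79 (2017).
\bibitem{naor} A. Naor. An average John theorem. \emph{Geom. Topol.} 25 (2021).
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{valenzuela} E. Valenzuela-Dom\'inguez, J. T. N. Krebs and J. E. Franke. A Bernstein inequality for spatial lattice processes. arXiv:1702.02023.
\bibitem{vanhandel} R. van Handel. Chaining, interpolation, and convexity. \emph{J. Eur. Math. Soc.} 20 (2018).
\bibitem{wainwright} M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55 (2009).
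\bibitem{wang} H. Wang and J. Zhu. Variable selection in spatial regression via penalized least squares. \emph{Canad. J. Statist.} 37 (2009).
\bibitem{wong} K. C. Wong, Z. Li and A. Tewari. Lasso guarantees for $\beta$-mixing heavy-tailed time series. \emph{Ann. Statist.} 48 (2020).
\bibitem{wu} W. B. Wu and Y. N. Wu. Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. \emph{Electron. J. Stat.} 10 (2016).
\end{thebibliography}

\end{document}
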